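\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\law}{\mathcal{L}}
\newcommand{\piD}{\pi_{\mathsf{D}}}
\newcommand{\YE}{Y^{\mathrm{EM}}}
\newcommand{\LM}{\widehat{L}_{\mathrm{MO}}}
\newcommand{\eSN}{\varepsilon_{\mathrm{SN}}}
\newcommand{\eAL}{\widetilde{\varepsilon}_{\mathrm{AL}}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\KT}{\mathsf{K}_{\mathrm{Total}}}

\title{A short proof of the error bounds for diffusion-based generative models:
The log-concave case with Lipschitz score approximations}
\author{Claude}
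\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We give a short proof of the theorem of Bruno, Zhang, Lim, Akyildiz and Sabanis on the Wasserstein-2 distance between a strongly log-concave data distribution and the output of a diffusion-based generative model. Most of the original proof is spent on a Taylor expansion of the learned drift. We do not expand the drift. After a change of measure the learned diffusion is a stationary Ornstein--Uhlenbeck process, and the second derivatives cancel between It\^o's formula for this process and It\^o's formula for its time reversal. The argument also proves more. The gradient of the score approximation need not be Lipschitz, and the discretization error is $O(\sqrt{M}\gamma^{\alpha})$ instead of $O(M\gamma^{\alpha})$, where $M$ is the data dimension, $\gamma$ the stepsize and $\alpha$ the H\"older exponent in time. The explicit constants of the original theorem follow, with a necessary restriction on a free parameter in one of them.
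\end{abstract}

\section{Introduction}

Score-based generative models (SGMs) \citep{ho,song} turn Gaussian noise into samples from an unknown distribution. They simulate the time reversal of a noising diffusion, with the score in its drift replaced by a learned function. Their accuracy has been studied in total variation and relative entropy, e.g.\ by \citet{chen} and \citet{conforti}, and in Wasserstein distance, e.g.\ by \citet{kwon} and \citet{gao}.

This paper concerns the main result of \citet[Theorem 10]{bruno}. For strongly log-concave data, it bounds the Wasserstein-2 error of the Euler--Maruyama sampler by four terms, due to early stopping, initialization, score approximation and discretization. The true score is not assumed to be Lipschitz, and the score error is measured along the diffusion driven by the learned function.

The difficult term is the last one. Estimating each step separately gives order $1/2$ in the stepsize, while the theorem asserts an order $\alpha$ which may equal one. To reach it, \citet{bruno} assume that the learned function has a Lipschitz gradient and expand it around the numerical scheme. They bound the remainder by fourth moments of the scheme and of its increments. They then split the error a second time to control its correlation with the Brownian part of the linear term.

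We replace this analysis by one observation. The discretization error is governed by a sum of increments of Lipschitz functions over disjoint time intervals. Along a stationary Ornstein--Uhlenbeck (OU) process, such a sum is half the difference of a forward and a backward martingale \citep{lyons}, so it is sub-Gaussian. The sampler starts from the invariant law of the OU process, so Girsanov's theorem and Jensen's inequality carry the estimate over to the learned diffusion. The rest is Gr\"onwall's inequality. The result is Theorem~\ref{thm:general}, whose whole proof is Appendix~\ref{app:general}. Corollary~\ref{cor:original} recovers the constants printed in \citet{bruno}, and Remark~\ref{rem:zeta} explains a correction which one of them requires. We also reprove their result on Gaussian data, by a direct computation.

\textit{Notation.} We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and scalar product, and $I_M$ for the identity matrix on $\R^M$. A random vector $X$ has law $\law(X)$, and $\|X\|:=(\E[|X|^2])^{1/2}$. The distance $W_2(\mu,\nu)$ is the infimum of $\|X-Y\|$ over all pairs with $\law(X)=\mu$ and $\law(Y)=\nu$. The Jacobian matrix of $g:\R^M\to\R^M$ is $\nabla g$.

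\section{Technical Background}\label{sec:background}

We recall the model in the form used by \citet{bruno}. The data distribution $\piD$ on $\R^M$ has a finite second moment, and the forward process is
\begin{equation}\label{eq:forward}
\rmd X_t=-X_t\,\rmd t+\sqrt2\,\rmd B_t,\qquad X_0\sim\piD .
\end{equation}
Thus $X_t$ has the law of $m_tX_0+\sigma_tZ$, where $m_t=e^{-t}$, $\sigma_t^2=1-e^{-2t}$, and $Z\sim\mathcal N(0,I_M)$ is independent of $X_0$. For $t>0$ this law has a positive density $p_t(x)$, which is smooth in $(t,x)$. Given a horizon $T>0$, the process $(X_{T-t})_{t\in[0,T)}$ is a weak solution of the backward equation
\begin{equation}\label{eq:backward}
\rmd Y_t=\big(Y_t+2\nabla\log p_{T-t}(Y_t)\big)\,\rmd t+\sqrt2\,\rmd\bar B_t,\qquad Y_0\sim\law(X_T),
\end{equation}
see \citet{haussmann}. The drift is locally Lipschitz, so pathwise uniqueness holds. By the Yamada--Watanabe theorem, \eqref{eq:backward} can be solved for any Brownian motion $\bar B$ and any independent $Y_0\sim\law(X_T)$, and the solution has the law of $(X_{T-t})$. In particular it extends continuously to $t=T$.

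The score is approximated by $s(t,\hat\theta,x)$, where $s:[0,T]\times\R^d\times\R^M\to\R^M$ is given and $\hat\theta$ is the random output of an optimizer. The optimizer aims at a minimiser $\theta^*$ of the score-matching objective, whose form will play no role in the general case. The auxiliary process of \citet{bruno}, denoted there by $Y^{\mathrm{aux}}$, is
\begin{equation}\label{eq:aux}
\rmd A_t=b(t,A_t)\,\rmd t+\sqrt2\,\rmd\bar B_t,\qquad A_0\sim\mathcal N(0,I_M),\qquad b(t,x):=x+2s(T-t,\hat\theta,x).
\end{equation}
Sampling uses fresh randomness, that is, $\hat\theta$, $A_0$ and $\bar B$ are independent.

Let $\epsilon\in[0,1)$ be the early stopping parameter and $\gamma\in(0,1)$ the stepsize. We put $t_k=k\gamma$ and, as in the original proof, let the grid end at
\[
S:=T-\epsilon=t_K .
\]
The sampler is the Euler--Maruyama scheme for \eqref{eq:aux}, which we realise as
\begin{equation}\label{eq:EM}
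\YE_{k+1}=\YE_k+\gamma\, b(t_k,\YE_k)+\sqrt2\,(\bar B_{t_{k+1}}-\bar B_{t_k}),\qquad \YE_0=A_0 .
\end{equation}

\section{Main Results}

We begin with the Gaussian example, in which the sampler can be solved in closed form. The general case does not depend on it.

\subsection{A Motivating Example: Gaussian Data with Unknown Mean}\label{sec:example}

Let $M=d$, $\piD=\mathcal N(\mu,I_d)$, $\epsilon=0$ and $s(t,\theta,x)=-x+m_t\theta$, so that $\theta^*=\mu$. Let $\mathbf X=(\tau,X_0,Z)$ have independent components, with $\tau$ uniform on $[0,T]$, and put $w:=\sigma_\tau^2m_\tau^2$. Following \citet[Section 3.1]{bruno}, we take $\hat\theta=\theta_n$, where
\begin{equation}\label{eq:SGLD}
\theta_{j+1}=\theta_j-\lambda H(\theta_j,\mathbf X_{j+1})+\sqrt{2\lambda/\beta}\,\xi_{j+1},\qquad
H(\theta,\mathbf X)=2\sigma_\tau^2m_\tau\big(\sigma_\tau^{-1}Z-m_\tau X_0-\sigma_\tau Z+m_\tau\theta\big),
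\end{equation}
is stochastic gradient Langevin dynamics (SGLD). Here the $\mathbf X_j$ are copies of $\mathbf X$, the $\xi_j$ are standard Gaussian vectors, and these variables and $\theta_0$ are independent. The parameters satisfy $\beta>0$ and $0<\lambda\le\min\{\E[w]/(4\E[w^2]),1/(2\E[w])\}$. Set
\begin{gather*}
C_{\mathsf{SGLD},1}:=\frac1{\E[w]},\qquad
C_{\mathsf{SGLD},2}:=\frac{4\,\E\big[\sigma_\tau^4m_\tau^2(\sigma_\tau^{-1}|Z|+m_\tau|X_0|+\sigma_\tau|Z|+m_\tau|\mu|)^2\big]}{\E[w]},\\
\mathcal E_n:=e^{-n\lambda\E[w]}\|\theta_0-\mu\|+\sqrt{dC_{\mathsf{SGLD},1}/\beta}+\sqrt{\lambda C_{\mathsf{SGLD},2}} .
\end{gather*}
The following estimate is proved in Appendix~\ref{app:example}.

\begin{thm}\label{thm:example}
In this setting,
\[
W_2(\law(\YE_K),\piD)\le e^{-2T}|\mu|+\mathcal E_n+\tfrac{\gamma}{2}\big(\sqrt d+|\mu|\big).
\]
\end{thm}

\begin{remark}
The bound in \citet[Theorem 1]{bruno}, where the last iterate has index $K+1$, is
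\[
\sqrt2e^{-2T}\big(\|X_0\|+\sqrt d\big)+\big(\sqrt{4/3}+2\sqrt{33}\big)\mathcal E_n+\gamma\big(\sqrt{18d}+\sqrt{132}\,|\mu|\big).
\]
It dominates ours term by term. Hence that bound follows, and so do the parameter choices derived from it.
\end{remark}

\subsection{General Case}

We now allow a general strongly log-concave $\piD$, a general family $s$ and any optimizer.

\subsubsection{Assumptions for the General Case}

Each assumption below is implied by the one with the same number in \citet{bruno}. We omit their requirements that $\E[|\hat\theta|^4]<\infty$, that $\nabla\log p_t(0)$ be square integrable in time, and that $s$ have a Lipschitz gradient in $x$.

\begin{assumption}\label{as:opt}
For some $\eAL>0$, the estimator satisfies $\E[|\hat\theta-\theta^*|^2]<\eAL$.
\end{assumption}

We use this only through $\|\hat\theta\|\le\vartheta:=(2\eAL+2|\theta^*|^2)^{1/2}$.

\begin{assumption}\label{as:data}
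The distribution $\piD$ is strongly log-concave.
\end{assumption}

\begin{remark}
If $\piD$ is $\nu$-strongly log-concave, then $p_t$ is $(m_t^2/\nu+\sigma_t^2)^{-1}$-strongly log-concave, by the stability of this property under convolution \citep{saumard}. As in \citet{bruno}, we let $\LM>0$ be any constant, for instance $\min\{\nu,1\}$, such that
\begin{equation}\label{eq:monotone}
\langle\nabla\log p_t(x)-\nabla\log p_t(\bar x),x-\bar x\rangle\le-\LM|x-\bar x|^2,\qquad t\in(0,T],\quad x,\bar x\in\R^M .
\end{equation}
\end{remark}

\begin{assumption}\label{as:s}
There are $\alpha\in[\frac12,1]$ and $\sK_1,\sK_2,\sK_3>0$ such that, for all values of the arguments,
\[
|s(t,\theta,x)-s(\bar t,\bar\theta,\bar x)|\le\sK_1(1+|\theta|+|\bar\theta|)|t-\bar t|^\alpha+(1+t^\alpha+\bar t^{\,\alpha})\big(\sK_2|\theta-\bar\theta|+\sK_3|x-\bar x|\big).
\]
\end{assumption}

\begin{remark}
Put $L:=1+2\sK_3(1+2T^\alpha)$ and $\KT:=\sK_1+\sK_2+\sK_3+|s(0,0,0)|$. Assumption~\ref{as:s}, first with $\theta=\bar\theta=\hat\theta$ and then with $(\bar t,\bar\theta,\bar x)=(0,0,0)$, gives
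\begin{equation}\label{eq:b}
|b(t,x)-b(\bar t,\bar x)|\le L|x-\bar x|+2\sK_1(1+2|\hat\theta|)|t-\bar t|^\alpha,\qquad
|b(t,0)|\le2\KT(1+T^\alpha)(1+|\hat\theta|).
\end{equation}
\end{remark}

\begin{assumption}\label{as:score}
For some $\eSN>0$, the error $r_t:=\nabla\log p_{T-t}(A_t)-s(T-t,\hat\theta,A_t)$ satisfies $\E\int_0^S|r_t|^2\,\rmd t<\eSN$.
\end{assumption}

\subsubsection{Full Estimates for the General Case}

Define
\begin{equation}\label{eq:Gamma}
a:=2\KT(1+T^\alpha)(1+\vartheta),\qquad \Phi:=a+L\sqrt{M(1+2S)},\qquad \Gamma:=3M+8S\Phi^2e^{2LS}.
\end{equation}
The main theorem is proved in Appendix~\ref{app:general}.

\begin{thm}\label{thm:general}
Under Assumptions~\ref{as:opt}--\ref{as:score},
\begin{equation}\label{eq:main}
W_2(\law(\YE_K),\piD)\le c_1\sqrt\epsilon+c_2\,e^{-2\LM(T-\epsilon)-\epsilon}+c_3\sqrt{\eSN}+c_4\,\gamma^\alpha,
\end{equation}
where $c_2=\|X_0\|+\sqrt M$, $c_1=\sqrt2\,c_2$, and
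\[
c_3=2\Big(\int_0^Se^{2(1-2\LM)t}\,\rmd t\Big)^{1/2},\qquad
c_4=e^{LS}\Big(\tfrac23L\sqrt{S\Gamma}+2\sK_1(1+2\vartheta)S\Big).
\]
Consequently, given $\delta>0$, we have $W_2(\law(\YE_K),\piD)<\delta$ whenever
\begin{equation}\label{eq:delta}
\epsilon<\Big(\frac{\delta}{4c_1}\Big)^2,\qquad
T>\epsilon+\frac{\ln(4c_2/\delta)-\epsilon}{2\LM},\qquad
\eSN<\Big(\frac{\delta}{4c_3}\Big)^2,\qquad
\gamma<\Big(\frac{\delta}{4c_4}\Big)^{1/\alpha}.
\end{equation}
\end{thm}

Theorem 10 of \citet{bruno} consists of \eqref{eq:main} and \eqref{eq:delta} with other constants $C_1,\dots,C_4$, recalled in Table~\ref{tab:constants}. The last two contain a parameter $\zeta\in(0,1)$, which comes from Young's inequality and is not specified in their statement. The following comparison is elementary and is checked in Appendix~\ref{app:constants}.

\begin{cor}\label{cor:original}
Under the hypotheses of \citet[Theorem 10]{bruno}, for every $\zeta\in(0,1)$,
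\[
c_1\le C_1,\qquad c_2\le C_2,\qquad c_3\le\sqrt{2/\zeta}\;e^{\max\{1+\zeta-2\LM,\,0\}S},\qquad c_4\le C_4 .
\]
Moreover, $c_3\le C_3$ for every $\zeta\ge2\LM-1$, and also for every sufficiently small $\zeta$, depending on $S$ and $\LM$. For all such $\zeta$, both assertions of that theorem hold with the printed constants.
\end{cor}

\begin{remark}\label{rem:zeta}
Some restriction on $\zeta$ is necessary. The printed constant $C_3=\sqrt{2/\zeta}\,e^{(1+\zeta-2\LM)S}$ comes from the integral form of Gr\"onwall's inequality, which needs $1+\zeta-2\LM\ge0$. For a counterexample, take $M=d=1$, $\piD=\mathcal N(0,1)$, $s(t,\theta,x)=-x+m_t\theta$ and $\hat\theta\equiv1$. All the original hypotheses hold for every $T$, with $\LM=1$ and $\eSN=1/2$, and
\[
W_2(\law(A_S),\piD)\ge\E[A_S]=e^{-\epsilon}(1-e^{-2S}).
\]
Fix $\zeta\in(0,1)$, let $\gamma\to0$ and then let $T\to\infty$. The printed bound would give $e^{-\epsilon}\le4\sqrt\epsilon$, which is false for $\epsilon=1/100$. By Corollary~\ref{cor:original}, taking the positive part of the exponent in $C_3$ makes the theorem true for all $\zeta\in(0,1)$.
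\end{remark}

\section{Related Work and Comparison}

We first compare the proof with other discretization estimates for SGMs, and then say where its ingredients come from.

\subsection{Discretization Estimates for SGMs}

The model, the auxiliary process and Assumption~\ref{as:score} are those of \citet{bruno}. For the first three terms of \eqref{eq:main} we use their synchronous coupling, merging two of their comparisons into one. Related Wasserstein estimates appear in \citet{kwon} and \citet{gao}.

Their discretization argument adapts \citet{kumar} and is used again by \citet{brunosabanis} for semiconvex potentials. In both SGM papers one has to choose between the order $\alpha$ and the factor $\sqrt M$. Theorem~\ref{thm:general} gives both, see Table~\ref{tab:comparison}.

A Taylor expansion can also be organized through the classical mean-square convergence theorem \citep{milstein}. However, a direct estimate of the remainder does not give the stated dependence on $M$. The gradient condition of \citet{bruno} holds coordinate by coordinate, so it bounds each of the $M$ coordinates of the remainder by a multiple of $|x-\bar x|^2$. This leads to $M^{3/2}$ in the final estimate. In \citet[Appendix D.2]{bruno} the squares of these coordinates are summed without the corresponding factor $M$. Corollary~\ref{cor:original} shows that their constant $C_4$ is nevertheless valid.

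First-order Wasserstein bounds for the Euler--Maruyama sampler under other hypotheses are given by \citet{beyler}, \citet{pfarr} and \citet{zhang}. The last of these obtains the factor $\sqrt M$ beyond log-concavity, with much better dependence on $T$ than in \eqref{eq:main}. It assumes an upper bound on the curvature of the data potential, a small stepsize, and a bound on the score error at the iterates of the scheme. None of these is a hypothesis of the theorem considered here.

\begin{table}[ht]
\centering\small
\caption{The discretization term. The quantities $\sK_i$, $|s(0,0,0)|$, $\vartheta$ and the moments of $\hat\theta$ are held fixed.}
\label{tab:comparison}
\begin{tabular}{llll}
\toprule
Regularity of $s$ in $x$ & Error bound & Growth in $T$ & Reference\\
\midrule
Lipschitz, with Lipschitz gradient & $O(M)\,\gamma^\alpha$ & $\exp(O(T^{4\alpha+1}))$ & \citet[Theorem 10]{bruno}\\
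Lipschitz and $C^1$ & $O(\sqrt M)\,\gamma^{1/2}$ & $\exp(O(T^{2\alpha+1}))$ & \citet[Remark 12]{bruno}\\
Lipschitz & $O(\sqrt M)\,\gamma^\alpha$ & $\exp(O(T^{\alpha+1}))$ & Theorem~\ref{thm:general}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Origins of the Method}

Reducing the Euler error to a quadrature error, and studying the latter after a change of measure, is a standard approach to irregular drifts \citep{neuenkirch,butkovsky}. For Lipschitz drifts and Brownian noise, \citet{moritoki} obtains every order below one by stochastic sewing. \citet{altmeyer} estimate quadrature errors along stationary Markov processes, including the OU process.

The closest result in spirit is that of \citet{pedrotti}. They show that the bias of the unadjusted Langevin algorithm is $O(\sqrt M\gamma)$ with no third derivative of the potential, also by exploiting cancellations between local errors. Their proof solves a Poisson equation by spectral calculus, and uses that the diffusion being discretized is stationary and reversible. In general \eqref{eq:aux} is neither.

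The forward--backward decomposition in Lemma~\ref{lem:OU} is due to \citet{lyons}. Its use to bound increments of Lipschitz functions of reversible processes is classical, see \citet{takeda} and \citet{naor}. The step from Lemma~\ref{lem:OU} to Lemma~\ref{lem:aux} is the Donsker--Varadhan entropy inequality, the usual way of leaving equilibrium in hydrodynamic limits \citep{kipnis}. Combining relative entropy with time reversal goes back to \citet{follmer}, and \citet{conforti} view SGMs relative to the stationary OU process. We claim none of these tools. Our contribution is to combine them so that they replace the Taylor expansion.

\appendix
\section*{Appendix}

\section{Proof of the Result for Gaussian Data with Unknown Mean}\label{app:example}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
Let $w_j$ be the value of $w$ attached to $\mathbf X_j$. By \eqref{eq:SGLD},
\[
\theta_{j+1}-\mu=(1-2\lambda w_{j+1})(\theta_j-\mu)-\lambda H(\mu,\mathbf X_{j+1})+\sqrt{2\lambda/\beta}\,\xi_{j+1}.
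\]
The three terms are orthogonal in $L^2$, by independence and because $\E[H(\mu,\mathbf X)\mid\tau]=0$. We have $\|H(\mu,\mathbf X)\|^2\le\E[w]\,C_{\mathsf{SGLD},2}$, and the choice of $\lambda$ gives $\E[(1-2\lambda w)^2]\le1-2\lambda\E[w]$. Hence
\[
\|\theta_{j+1}-\mu\|^2\le(1-2\lambda\E[w])\|\theta_j-\mu\|^2+\lambda^2\E[w]\,C_{\mathsf{SGLD},2}+2\lambda d/\beta ,
\]
and summing the geometric series yields $\|\hat\theta-\mu\|\le\mathcal E_n$.

The scheme \eqref{eq:EM} is linear, with $b(t,x)=-x+2m_{T-t}\hat\theta$. Solving it gives $\YE_K=c\,\hat\theta+vZ'$, where $Z'$ is a standard Gaussian vector and
\[
c=\frac{2\gamma}{e^\gamma-1+\gamma}\big(1-(1-\gamma)^Ke^{-T}\big),\qquad
v^2=(1-\gamma)^{2K}+\big(1-(1-\gamma)^{2K}\big)\frac{2}{2-\gamma}.
\]
Since $\gamma\le e^\gamma-1\le\gamma+\gamma^2$ and $(1-\gamma)^K\le e^{-T}$, we have $c\in[0,1]$ and $1-c\le\gamma/2+e^{-2T}$. Since $1\le v^2\le2/(2-\gamma)\le1+\gamma$, we have $0\le v-1\le\gamma/2$. Comparing $\YE_K$ with $\mu+Z'\sim\piD$ gives
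\[
W_2(\law(\YE_K),\piD)\le c\,\|\hat\theta-\mu\|+(1-c)|\mu|+(v-1)\sqrt d,
\]
and the theorem follows.
\end{proof}

\section{Proofs of the Results in the General Case}\label{app:general}

We state two lemmas, deduce Theorem~\ref{thm:general}, and then prove the lemmas.

\subsection{Preliminary Estimates for the General Case}

Given $n\in\{1,\dots,K\}$, $u\in(0,\gamma]$, maps $g_0,\dots,g_{n-1}:\R^M\to\R^M$ and a path $x:[0,S]\to\R^M$, set
\[
D_{n,u}(x):=\sum_{k<n}\big(g_k(x_{t_k+u})-g_k(x_{t_k})\big).
\]
By a stationary OU process we mean a solution of $\rmd U_t=-U_t\,\rmd t+\sqrt2\,\rmd W_t$ on $[0,S]$, where $W$ is a Brownian motion independent of $U_0\sim\mathcal N(0,I_M)$.

\begin{lem}\label{lem:OU}
If $U$ is a stationary OU process and the $g_k$ are deterministic and $L$-Lipschitz, then
\[
\E\exp\Big(\frac{|D_{n,u}(U)|^2}{8L^2nu}\Big)\le2^{M/2}.
\]
\end{lem}

\begin{lem}\label{lem:aux}
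Under Assumptions~\ref{as:opt} and~\ref{as:s}, with $g_k=b(t_k,\cdot)$ and $\Gamma$ as in \eqref{eq:Gamma},
\[
\|D_{n,u}(A)\|\le L\sqrt{nu\,\Gamma}.
\]
\end{lem}

\subsection{Proof of the Main Result for the General Case}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Take $X_0\sim\piD$ independent of $(\hat\theta,A_0,\bar B)$. Solve \eqref{eq:backward} from $Y_0=m_TX_0+\sigma_TA_0$, with the same $\bar B$ as in \eqref{eq:aux} and \eqref{eq:EM}. Since $\law(Y_S)=\law(X_\epsilon)$,
\begin{equation}\label{eq:split}
W_2(\law(\YE_K),\piD)\le W_2(\piD,\law(X_\epsilon))+\|Y_S-A_S\|+\|A_S-\YE_K\| .
\end{equation}
We shall use twice that $m_t+\sigma_t\ge m_t^2+\sigma_t^2=1$.

\medskip\noindent\textbf{Upper bound on $W_2(\piD,\law(X_\epsilon))$.}
Compare $X_0$ with $m_\epsilon X_0+\sigma_\epsilon Z$. As $1-m_\epsilon\le\sigma_\epsilon\le\sqrt{2\epsilon}$,
\begin{equation}\label{eq:first}
W_2(\piD,\law(X_\epsilon))\le(1-m_\epsilon)\|X_0\|+\sigma_\epsilon\sqrt M\le c_1\sqrt\epsilon .
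\end{equation}

\medskip\noindent\textbf{Upper bound on $\|Y_S-A_S\|$.}
The noise cancels in $Y-A$, so this process has $C^1$ paths on $[0,S)$, with
\[
\frac{\rmd}{\rmd t}(Y_t-A_t)=Y_t-A_t+2\big(\nabla\log p_{T-t}(Y_t)-\nabla\log p_{T-t}(A_t)\big)+2r_t .
\]
By \eqref{eq:monotone}, the locally Lipschitz function $\rho_t:=|Y_t-A_t|$ satisfies $\rho_t'\le(1-2\LM)\rho_t+2|r_t|$ for almost every $t$. (On the set where $\rho$ vanishes, $\rho'=0$ almost everywhere.) An integrating factor and the Cauchy--Schwarz inequality give
\[
\rho_S\le e^{(1-2\LM)S}\rho_0+c_3\Big(\int_0^S|r_t|^2\,\rmd t\Big)^{1/2}.
\]
Now $\|\rho_0\|\le m_T\|X_0\|+(1-\sigma_T)\sqrt M\le c_2e^{-T}$. Hence, by Assumption~\ref{as:score},
\begin{equation}\label{eq:second}
\|Y_S-A_S\|\le c_2\,e^{-2\LM S-\epsilon}+c_3\sqrt{\eSN}.
\end{equation}

\medskip\noindent\textbf{Upper bound on $\|A_S-\YE_K\|$.}
Let $e_n:=A_{t_n}-\YE_n$ and $g_k:=b(t_k,\cdot)$. Subtracting \eqref{eq:EM} from \eqref{eq:aux} gives
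\[
e_n=\gamma\sum_{k<n}\big(g_k(A_{t_k})-g_k(\YE_k)\big)+\int_0^\gamma D_{n,u}(A)\,\rmd u+\sum_{k<n}\int_{t_k}^{t_{k+1}}\big(b(t,A_t)-b(t_k,A_t)\big)\,\rmd t .
\]
We take $L^2$ norms, using \eqref{eq:b} for the two sums and Lemma~\ref{lem:aux} for the middle term. Since $\int_0^\gamma\sqrt{nu}\,\rmd u\le\frac23\sqrt S\,\gamma$ and $\gamma\le\gamma^\alpha$,
\[
\|e_n\|\le\gamma L\sum_{k<n}\|e_k\|+R\gamma^\alpha,\qquad R:=\tfrac23L\sqrt{S\Gamma}+2\sK_1(1+2\vartheta)S .
\]
As $e_0=0$, induction gives $\|e_n\|\le(1+\gamma L)^nR\gamma^\alpha$. Therefore
\begin{equation}\label{eq:third}
\|A_S-\YE_K\|\le e^{LS}R\gamma^\alpha=c_4\gamma^\alpha .
\end{equation}

\medskip\noindent\textbf{Final upper bound.}
Inserting \eqref{eq:first}, \eqref{eq:second} and \eqref{eq:third} in \eqref{eq:split} proves \eqref{eq:main}. Under \eqref{eq:delta}, each of its four terms is less than $\delta/4$.
\end{proof}

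\subsection{Proof of the Preliminary Results for the General Case}

\begin{proof}[Proof of Lemma~\ref{lem:OU}]
The mollifications of $g_k$ are $L$-Lipschitz and converge uniformly to $g_k$. By Fatou's lemma we may therefore assume that the $g_k$ are smooth. Write $D=D_{n,u}(U)$. Let $\mathcal G=\Delta-\langle x,\nabla\rangle$ act coordinatewise, and put $V:=\sum_{k<n}\int_{t_k}^{t_k+u}\mathcal Gg_k(U_t)\,\rmd t$.

The process $U$ is centred Gaussian with covariance $e^{-|t-t'|}I_M$. Hence $\check U_t:=U_{S-t}$ has the same law as $U$, and it is a stationary OU process driven by a Brownian motion $\check W$ of its own filtration. It\^o's formula for $U$ and for $\check U$ gives
\begin{align*}
D-V&=\sqrt2\sum_{k<n}\int_{t_k}^{t_k+u}\nabla g_k(U_t)\,\rmd W_t=:N,\\
-D-V&=\sqrt2\sum_{k<n}\int_{S-t_k-u}^{S-t_k}\nabla g_k(\check U_t)\,\rmd\check W_t=:\check N .
\end{align*}
Subtracting, we obtain $D=\frac12(N-\check N)$, in which no second derivative appears.

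Let $y\in\R^M$. In each sum the intervals do not overlap, and the operator norm of $\nabla g_k$ is at most $L$. So each of $\langle y,N\rangle$ and $-\langle y,\check N\rangle$ is the final value of a continuous martingale that starts at zero and has quadratic variation at most $2L^2nu|y|^2$. The stochastic exponentials of these martingales have mean at most one. By convexity,
\[
\E\, e^{\langle y,D\rangle}\le\tfrac12\E\, e^{\langle y,N\rangle}+\tfrac12\E\, e^{-\langle y,\check N\rangle}\le e^{L^2nu|y|^2}.
\]
Put $y=z/(2L\sqrt{nu})$ and integrate in $z$ against $\mathcal N(0,I_M)$. The left side becomes $\E\exp(|D|^2/(8L^2nu))$, and the right side becomes $\E\, e^{|Z|^2/4}=2^{M/2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:aux}]
Let $h_t:=(A_t+b(t,A_t))/\sqrt2$, so that \eqref{eq:aux} reads
\[
\rmd A_t=-A_t\,\rmd t+\sqrt2\,(\rmd\bar B_t+h_t\,\rmd t).
\]
By \eqref{eq:b} and Gr\"onwall's inequality on each path, there is a deterministic $C$ such that
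\begin{equation}\label{eq:pathwise}
\sup_{t\le S}\big(|A_t|+|h_t|\big)\le C\Big(1+|\hat\theta|+|A_0|+\sup_{t\le S}|\bar B_t|\Big).
\end{equation}

Suppose first that $\hat\theta$ is deterministic. Then the right side of \eqref{eq:pathwise} has Gaussian tails, so Novikov's condition $\E\exp(\frac12\int_I|h_t|^2\,\rmd t)<\infty$ holds on every interval $I$ of a fine enough partition of $[0,S]$. Girsanov's theorem \citep[Theorem 3.5.1 and Corollary 3.5.14]{karatzas} shows that
\[
\Lambda:=\exp\Big(-\int_0^S\langle h_t,\rmd\bar B_t\rangle-\frac12\int_0^S|h_t|^2\,\rmd t\Big)
\]
is a probability density, under which $A_0$ keeps its law and $\bar B+\int_0^\cdot h_t\,\rmd t$ is a Brownian motion independent of $A_0$. Under this density $A$ is a stationary OU process. With $F:=|D_{n,u}(A)|^2/(8L^2nu)$, Jensen's inequality and Lemma~\ref{lem:OU} give
\[
\E[F+\ln\Lambda]\le\ln\E[\Lambda e^F]\le\tfrac M2\ln2\le\tfrac38M .
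\]
The stochastic integral in $\ln\Lambda$ has mean zero, so
\begin{equation}\label{eq:entropy}
\|D_{n,u}(A)\|^2\le L^2nu\Big(3M+4\int_0^S\|h_t\|^2\,\rmd t\Big).
\end{equation}
Since $\hat\theta$ is independent of $(A_0,\bar B)$, conditioning on it extends \eqref{eq:entropy} to random $\hat\theta$.

Finally, let $\phi(t):=a+L\|A_t\|$, which is bounded by \eqref{eq:pathwise}. By \eqref{eq:b} and $L\ge1$, it dominates both $\|b(t,A_t)\|$ and $\|A_t\|$. As $\|A_0+\sqrt2\bar B_t\|^2=M(1+2t)$, equation \eqref{eq:aux} gives $\phi(t)\le\Phi+L\int_0^t\phi(t')\,\rmd t'$. Hence $\|h_t\|^2\le2\phi(t)^2\le2\Phi^2e^{2LS}$, and the bracket in \eqref{eq:entropy} is at most $\Gamma$.
\end{proof}

\section{Table of Constants}\label{app:constants}

This appendix is not needed for Theorem~\ref{thm:general}. It only compares our constants with those printed in \citet[Table 4]{bruno}. Table~\ref{tab:constants} lists both, with the abbreviations
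\begin{gather*}
\kappa:=\KT^2(1+T^{2\alpha}),\qquad J:=1+8\sK_3^2(1+4T^{2\alpha}),\qquad P:=32\kappa(1+\vartheta^2),\\
G:=(1+16\kappa)\,e^{(4+8\kappa)T}\big(M(1+2T)+\tfrac12TP\big)+P .
\end{gather*}
The symbol $\Xi\ge0$ stands for the two summands in their $C_4$ that contain $C_{\mathsf{EMose},2}$ and $C_{\mathsf{EMose},4}$. We discard these summands.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.7}
\caption{The constants in Theorem~\ref{thm:general} and in \citet[Theorem 10]{bruno}.}
\label{tab:constants}
\begin{tabular}{lll}
\toprule
$i$ & $c_i$ & $C_i$\\
\midrule
1 & $\sqrt2(\|X_0\|+\sqrt M)$ & $2(\|X_0\|+\sqrt M)$\\
2 & $\|X_0\|+\sqrt M$ & $\sqrt2(\|X_0\|+\sqrt M)$\\
3 & $2\big(\int_0^Se^{2(1-2\LM)t}\,\rmd t\big)^{1/2}$ & $\sqrt{2/\zeta}\,e^{(1+\zeta-2\LM)S}$\\
4 & $e^{LS}\big(\frac23L\sqrt{S\Gamma}+2\sK_1(1+2\vartheta)S\big)$ &
$\sqrt{2S}\,e^{(2\zeta+L+J)S}\big(4MJ(1+G/\zeta)+2\sK_1^2(1+4\vartheta^2)/\zeta+\Xi\big)^{1/2}$\\
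\bottomrule
\end{tabular}
\end{table}

\begin{proof}[Proof of Corollary~\ref{cor:original}]
The claims on $c_1$ and $c_2$ are immediate. With $\eta:=1+\zeta-2\LM$,
\[
c_3^2=4\int_0^Se^{2\eta t}e^{-2\zeta t}\,\rmd t\le\frac2\zeta\,e^{2\max\{\eta,0\}S}.
\]
This gives $c_3\le C_3$ when $\eta\ge0$. The same inequality holds for small $\zeta$, because $C_3\to\infty$ as $\zeta\to0$.

For the last constant, $(x+y)^2\le2x^2+2y^2$ and $\zeta<1$ give
\begin{align*}
\frac{c_4^2}{2Se^{2LS}}&\le\tfrac43L^2M+8S\sK_1^2(1+4\vartheta^2)+\tfrac{32}9L^2S\Phi^2e^{2LS},\\
\frac{C_4^2}{2Se^{2LS}}&\ge4JM+2e^{2S}\sK_1^2(1+4\vartheta^2)+4JGe^{2JS}.
\end{align*}
We compare the right sides term by term. From $J\ge1+(L-1)^2$ we get $L^2\le2J$ and $L\le J+\frac14$. Together with $4S\le e^{2S}$, this settles the first two terms and reduces the third to
\begin{equation}\label{eq:last}
\tfrac{16}9Se^{S/2}\Phi^2\le G .
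\end{equation}
Put $Q:=(1+16\kappa)M(1+2S)$. The Cauchy--Schwarz inequality gives $2a^2\le P$ and $L^2=(1+2\sK_3+4\sK_3T^\alpha)^2\le\frac94(1+16\kappa)$. Using also $T\ge S$, we obtain
\[
\Phi^2\le P+\tfrac92Q,\qquad G\ge\big(1+\tfrac12Se^{4S}\big)P+e^{4S}Q .
\]
For the coefficients of $Q$, we have $8Se^{S/2}\le e^{4S}$, since $e^x\ge ex$ at $x=7S/2$. For those of $P$, the number $\frac{16}9Se^{S/2}$ is at most $1$ if $S\le\frac25$, and at most $\frac12Se^{4S}$ if $S\ge\frac25$. This proves \eqref{eq:last}, and so $c_4\le C_4$.

Once $c_i\le C_i$ for all $i$, the bound \eqref{eq:main} holds with the $C_i$. The thresholds in \citet[Table 4]{bruno} are those of \eqref{eq:delta} with $C_i$ in place of $c_i$ and with the stepsize capped at one. They make each term less than $\delta/4$.
\end{proof}

\end{document}
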